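# A maximal, full-dimensional initial state constraint for stochastic predictive control with Gaussian disturbances and bounded tubes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how freely a stochastic model predictive control (SMPC) scheme for linear systems may choose its nominal initial state, given a fixed tube feedback and fixed probabilistic reachable sets (PRS). Current schemes of this type confine the choice to a line segment. We give an initial state constraint under which, for any i.i.d. disturbance, the closed-loop error lies in the PRS with at least the initially predicted probability. If the disturbance has a positive density, this is, up to null sets, the largest memoryless constraint that gives this guarantee for every causal choice of the optimizer. For Gaussian disturbances, uniformly bounded symmetric convex PRS and any stabilizing feedback, we prove that this set is convex, contains the segment, and has full dimension for almost every error. For Gaussian disturbances and ellipsoidal PRS, we approximate it in closed form within an explicit factor. A full-dimensional subset can be used in one quadratic program, with unchanged tightening and closed-loop guarantees. In an example with $n$ states, the benefit of interpolation is $O(2^{-n})$, whereas that of the proposed constraint does not depend on $n$.

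## I. Introduction

Tube-based model predictive control (MPC) plans a nominal trajectory and keeps the state close to it by feedback. In robust MPC, the nominal initial state can be optimized over a full-dimensional set [2]. In stochastic MPC (SMPC) with unbounded disturbances, this freedom is harder to obtain, because each re-initialization changes the distribution of the error on which the constraint tightening is based. This paper determines how much freedom a given tightening permits.

#### Related work

The schemes in [3], [4] choose between the measured state and the previous nominal prediction. Closed-loop chance constraint satisfaction is proved in [4] for central convex unimodal disturbances and symmetric convex probabilistic reachable sets (PRS). Indirect feedback SMPC [5] never re-initializes and needs neither condition.

Köhler and Zeilinger [1] extended the guarantee of [4] to the segment between these two points, and a related scheme was proposed independently in [6]. Their main result [1, Prop. 3] is a nestedness property: the closed-loop error lies in a symmetric convex set with at least the initially predicted probability. Interpolation has since been combined with variable tubes [7], data-driven designs [8], [9], and input saturation [10]. In these works, the initial state still varies along one line.

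Other approaches modify the constraints online, by relaxation [13] or by *reconditioning* [11], [12]. Reconditioning requires a new policy to be at least as safe as the previous one, given the current information. We use this idea for the sufficiency part of our characterization.

#### Contribution

We keep the feedback, tightening, cost and terminal ingredients of [1], and strengthen its main result as follows.

- We give an initial state constraint that ensures nestedness for any i.i.d. disturbance and any PRS. For disturbances with a positive density, it is the largest memoryless one up to null sets (Prop. 2).
- Under the assumptions of [1], it contains a segment twice as long as the one used there. On this segment, nestedness also holds jointly in time (Prop. 3).
- As the main technical contribution, we show that it is **full-dimensional** for almost every error, provided that the disturbances are Gaussian and the PRS are symmetric, convex and uniformly bounded (Prop. 4). This holds for every stabilizing feedback, and a full-dimensional subset fits into one quadratic program (QP).
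- For Gaussian disturbances and ellipsoidal PRS, we derive second-order cone constraints with an explicit approximation factor (Prop. 5).

#### Outline

Section II introduces the problem and the SMPC formulation, and Section III contains the analysis. Section IV compares the result with existing schemes, and Section V concludes. Three proofs are deferred to the Appendix.

#### Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\ominus$ for the Pontryagin difference, and $\|\cdot\|$ for the Euclidean norm and its induced norm. A set is symmetric if $\mathcal R=-\mathcal R$, and $[a,b]e:=\{ce\mid c\in[a,b]\}$. Inequalities and absolute values of vectors are componentwise.

## II. Problem setup and proposed SMPC formulation

This section states the control problem, defines the proposed constraint, and collects the facts about distributions that we need.

### A. Setup

Consider the system
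$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=x_0, \tag{1}$$
with $x(k)\in\mathbb R^n$. The disturbances are independent and identically distributed (i.i.d.), with zero mean and variance $\Sigma_{\mathrm w}\succ0$. A gain $K$ is fixed such that $A_K:=A+BK$ is Schur. Given a polyhedron $\mathcal Z$ and $p\in(0,1)$, we require
$$\mathrm{Prob}[(x(k),u(k))\in\mathcal Z]\ge p,\qquad k\in\mathbb I_{\ge0}. \tag{2}$$
The stage cost is $\ell(x,u)=x^\top Qx+q^\top x+u^\top Ru+r^\top u$ with $Q,R\succeq0$.

The error predicted at time zero follows
$$\varepsilon(k+1)=A_K\varepsilon(k)+w(k),\qquad \varepsilon(0)=0.$$
Its variance $\Sigma_k$ increases to a limit $\Sigma_\infty$. The tube consists of Borel sets $\mathcal R_k\subseteq\mathbb R^n$, and the tightened constraints are
$$\overline{\mathcal Z}_k:=\mathcal Z\ominus(\mathcal R_k\times K\mathcal R_k). \tag{3}$$

### B. Proposed SMPC formulation

Let $\hat e(k):=x(k)-z^\star_{1|k-1}$ be the error inherited from the previous solution, with $z^\star_{1|-1}=x_0$. At time $k$, we solve
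$$
\begin{aligned}
\min_{z_{\cdot|k},v_{\cdot|k}}\quad&\mathcal J_N(x(k),z_{\cdot|k},v_{\cdot|k})\\
\text{subject to}\quad&x(k)-z_{0|k}\in\mathcal S_k(\hat e(k)),\\
&z_{i+1|k}=Az_{i|k}+Bv_{i|k},\quad (z_{i|k},v_{i|k})\in\overline{\mathcal Z}_{k+i},\quad i\in\mathbb I_{[0,N-1]},\\
&z_{N|k}\in\mathcal X_{\mathrm f}.
\end{aligned}\tag{4}
$$
The terminal set $\mathcal X_{\mathrm f}$ is a polyhedron, and the convex quadratic cost $\mathcal J_N$ is given in Section III-E. We assume that a minimizer exists whenever (4) is feasible and that it is chosen measurably. With $e(k):=x(k)-z^\star_{0|k}$, the applied input is $u(k)=v^\star_{0|k}+Ke(k)$. Hence
$$e(k)\in\mathcal S_k(\hat e(k)),\qquad \hat e(k+1)=A_Ke(k)+w(k),\qquad \hat e(0)=0. \tag{5}$$

To include guarantees over several time steps, fix a family $\mathcal W$ of nonempty finite subsets of $\mathbb I_{\ge0}$. The constraints (2) correspond to the family of singletons.

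**Definition 1.** A *(memoryless) initial state constraint* is a family of set-valued maps $\mathcal S_k$ with Borel graphs and $\hat e\in\mathcal S_k(\hat e)$ for all $\hat e$. A *selection* is a solution of (5) in which $e(k)$ is a Borel function of $w(0),\dots,w(k-1)$. The constraint is *nested* if every selection satisfies
$$\mathrm{Prob}[e(k)\in\mathcal R_k\ \forall k\in W]\ \ge\ \mathrm{Prob}[\varepsilon(k)\in\mathcal R_k\ \forall k\in W],\qquad W\in\mathcal W. \tag{6}$$

The schemes in [5], [4] and [1] use $\{\hat e\}$, $\{0,\hat e\}$ and $[0,1]\hat e$, respectively. We propose to use the following set, or a tractable subset of it:
$$
\begin{aligned}
\mathcal S^\star_k(\hat e)&:=\{e\mid V^W_k(e)\ge V^W_k(\hat e)\ \ \forall W\in\mathcal W\},\\
V_k^W(e)&:=\mathrm{Prob}\big[A_K^ie+\varepsilon(i)\in\mathcal R_{k+i}\ \text{ for all } i\ge0 \text{ with } k+i\in W\big].
\end{aligned}\tag{7}
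$$
Since $\mathcal W$ is countable, $\mathcal S^\star$ is an initial state constraint. If there are several chance constraints, each with its own tube, one intersects the corresponding sets (3) and the corresponding sets (7).

### C. Unimodality and log-concavity

A distribution is *central convex unimodal* if it belongs to the closed convex hull of the uniform distributions on symmetric convex bodies. We use three known facts.

**(F1)** [14], see also [1, Prop. 1]. Central convex unimodal distributions are symmetric, and the class is closed under linear maps and convolution. If $\eta$ has such a distribution and $\mathcal R$ is symmetric and convex, then $\mathrm{Prob}[cm+\eta\in\mathcal R]$ is non-increasing in $|c|$ for every vector $m$.

**(F2)** [15]. Integrating a log-concave function over some of its arguments gives a log-concave function.

**(F3)** (Chebyshev's association inequality). For a real random variable $\tau$ and bounded non-decreasing functions $f,g$, we have $\mathbb E[f(\tau)g(\tau)]\ge\mathbb E[f(\tau)]\,\mathbb E[g(\tau)]$. The inequality is reversed if $g$ is non-increasing instead.

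## III. Closed-loop analysis

After recursive feasibility (Sec. III-A), we characterize the nested constraints (Sec. III-B). We then show that $\mathcal S^\star$ is full-dimensional in the Gaussian case with bounded tubes and explain how to implement it (Sec. III-C). Chance constraint satisfaction and performance follow in Sections III-D and III-E.

### A. Recursive feasibility

The terminal set is chosen as in [1], [5].

**Assumption 1.** For some $K_{\mathrm f}$, every $z\in\mathcal X_{\mathrm f}$ satisfies $(A+BK_{\mathrm f})z\in\mathcal X_{\mathrm f}$ and $(z,K_{\mathrm f}z)\in\overline{\mathcal Z}_k$ for all $k$.

**Proposition 1.** Under Assumption 1, for any initial state constraint, feasibility of (4) at $k=0$ implies feasibility at all times.

*Proof.* Shift the previous solution and append the input $K_{\mathrm f}z^\star_{N|k}$. The initial state $z^\star_{1|k}$ is admissible because $\hat e(k+1)\in\mathcal S_{k+1}(\hat e(k+1))$. The other constraints follow from feasibility at time $k$ and Assumption 1. ∎

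### B. Predicted and closed-loop error

The next result requires neither unimodality nor symmetry nor convexity.

**Proposition 2.** Let $\mathcal S$ be an initial state constraint.

(a) If $\mathcal S_k(\hat e)\subseteq\mathcal S^\star_k(\hat e)$ for all $k$ and $\hat e$, then $\mathcal S$ is nested.

(b) Suppose that $w$ has an everywhere positive density and that the right-hand side of (6) is positive for all $W\in\mathcal W$. If $\mathcal S$ is nested, then $\mathcal S_0(0)\subseteq\mathcal S_0^\star(0)$, and $\mathcal S_k(\hat e)\subseteq\mathcal S_k^\star(\hat e)$ for all $k\ge1$ and Lebesgue-almost all $\hat e$.

*Proof.* (a) Fix $W\in\mathcal W$ and a selection. Let $\chi_k$ be the indicator of $\mathcal R_k$ if $k\in W$, and $\chi_k\equiv1$ otherwise. Since the disturbances are i.i.d.,
$$V_k^W(e)=\chi_k(e)\,\mathbb E\big[V^W_{k+1}(A_Ke+w)\big].$$
Define $M_k:=V_k^W(\hat e(k))\prod_{j<k}\chi_j(e(j))$. By (5) and (7),
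$$\mathbb E[M_{k+1}\mid w(0),\dots,w(k-1)]=V_k^W(e(k))\prod_{j<k}\chi_j(e(j))\ \ge\ M_k .$$
For $k>\max W$, the expectation $\mathbb E[M_k]$ is the left-hand side of (6). The right-hand side is $M_0=V_0^W(0)$.

(b) Fix $k\ge1$ and $W\in\mathcal W$, and consider the Borel set
$$\Gamma:=\{(\hat e,e)\mid e\in\mathcal S_k(\hat e),\ V_k^W(e)<V_k^W(\hat e)\}.$$
Its projection onto $\hat e$ is Lebesgue measurable and admits a Lebesgue measurable map with graph in $\Gamma$ (Jankov–von Neumann and Lusin theorems [16, Thms. 18.1, 21.10]). Suppose that the projection is not a null set. After removing a null set, we obtain a Borel set $D$ of positive measure and a Borel map $f:D\to\mathbb R^n$ with graph in $\Gamma$.

Consider the selection that sets $e(k)=f(\hat e(k))$ if $\hat e(k)\in D$, and keeps $e=\hat e$ in all other cases and at all other times. Then $\hat e(k)=\varepsilon(k)$. The event $E:=\{\varepsilon(j)\in\mathcal R_j\ \forall j\in W,\ j<k\}$ has positive probability. So does $E\cap\{\varepsilon(k)\in D\}$, because $w(k-1)$ has a positive density and is independent of $(\varepsilon(j))_{j<k}$. The left-hand side of (6) therefore equals
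$$\mathbb E[1_EV_k^W(e(k))]<\mathbb E[1_EV_k^W(\varepsilon(k))]=V_0^W(0),$$
which contradicts nestedness. Taking the countable union over $W$ proves the claim for $k\ge1$. For $k=0$, choose any $e(0)\in\mathcal S_0(0)$ and keep $e=\hat e$ afterwards. Then (6) reads $V_0^W(e(0))\ge V_0^W(0)$. ∎

**Proposition 3.** Let the sets $\mathcal R_k$ be convex and let $\mathcal W$ be arbitrary.

(a) If the $\mathcal R_k$ are symmetric and $w$ is central convex unimodal, then $[-1,1]\hat e\subseteq\mathcal S_k^\star(\hat e)$.

(b) If $w$ has a log-concave density, then $\mathcal S_k^\star(\hat e)$ is convex.

*Proof.* Stack the vectors $\varepsilon(i)$ with $k+i\in W$. The result is a sum of independent linear images of the disturbances. In case (a), it is central convex unimodal, and the product of the corresponding sets $\mathcal R_{k+i}$ is symmetric and convex. Thus $V_k^W(c\hat e)\ge V_k^W(\hat e)$ for $|c|\le1$ by (F1). In case (b), $V_k^W$ is log-concave by (F2), so its superlevel sets are convex. ∎

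Restricting Propositions 2(a) and 3(a) to $[0,1]\hat e$ and to singletons gives [1, Prop. 3].

### C. Dimension and implementation

In this subsection, $\mathcal W$ is the family of singletons. For $t\ge i\ge0$, define
$$\mathcal L_{t,i}(\hat m):=\{m\mid \mathrm{Prob}[m+\varepsilon(i)\in\mathcal R_t]\ge\mathrm{Prob}[\hat m+\varepsilon(i)\in\mathcal R_t]\}.$$
In particular, $\mathcal L_{t,0}(\hat m)$ equals $\mathcal R_t$ if $\hat m\in\mathcal R_t$, and $\mathbb R^n$ otherwise. Then $e\in\mathcal S_k^\star(\hat e)$ if and only if
$$A_K^ie\in\mathcal L_{k+i,i}(A_K^i\hat e) \tag{8}$$
for all $i\ge0$. These are infinitely many conditions, and their intersection can collapse to a segment (Sec. IV-4). The following assumption excludes this for almost every $\hat e$.

**Assumption 2.** The disturbances are Gaussian. The sets $\mathcal R_k$ are symmetric, convex and contained in a common ball, and they have nonempty interior for $k\ge1$.

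We choose state coordinates such that $\Sigma_\infty=I$. Then $\Sigma_i=I-A_K^i(A_K^i)^\top$, and
$$\nu_iI\preceq\Sigma_i\preceq I,\qquad \nu_i:=1-\|A_K^i\|^2,$$
where $0<\nu_1\le\nu_2\le\cdots$.

**Lemma 1.** Under Assumption 2, there is a $\kappa\in(0,1]$ such that, for all $t\ge i\ge1$, the function
$$\psi_{t,i}(m):=-\log\frac{\mathrm{Prob}[m+\varepsilon(i)\in\mathcal R_t]}{\mathrm{Prob}[\varepsilon(i)\in\mathcal R_t]}$$
is even and convex and satisfies
$$\kappa^2\|m\|^2\le2\nu_1\psi_{t,i}(m)\le\|m\|^2. \tag{9}$$
In particular, $\mathcal L_{t,i}(\hat m)$ is symmetric and convex, and
$$\|m\|\le\kappa\|\hat m\|\quad\Longrightarrow\quad m\in\mathcal L_{t,i}(\hat m). \tag{10}$$

Appendix A contains the proof and a formula for $\kappa$.

We now replace all but $L\ge1$ of the conditions (8) by a single one. Let
$$\beta_L(\hat e):=\inf\big\{\|A_K^{L+j}\hat e\|/\|A_K^j\|\ \big|\ j\ge0,\ A_K^{L+j}\ne0\big\},$$
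with $\beta_L:=0$ if $A_K^L=0$. Let $\mathcal S_k^L(\hat e)$ be the set of all $e$ that satisfy (8) for $i<L$ and
$$\|A_K^L(e-c\hat e)\|\le\kappa(1-|c|)\beta_L(\hat e)\quad\text{for some }c\in[-1,1]. \tag{11}$$

**Proposition 4.** Let Assumption 2 hold. There is a proper subspace $\mathcal N\subset\mathbb R^n$, depending only on $A_K$, such that:

(a) $\mathcal S^L_k(\hat e)$ is symmetric and convex, and $[-1,1]\hat e\subseteq\mathcal S_k^L(\hat e)\subseteq\mathcal S_k^\star(\hat e)$.

(b) If $k\ge1$ and $\hat e\notin\mathcal N$, then the origin is an interior point of $\mathcal S_k^L(\hat e)$, and hence of $\mathcal S_k^\star(\hat e)$.

(c) Suppose in addition that $A_K$ has a simple nonzero real eigenvalue whose modulus exceeds that of all others. For each $k$, $\hat e\notin\mathcal N$ and $\theta\in(0,1)$, we have $\theta\mathcal S_k^\star(\hat e)\subseteq\mathcal S_k^L(\hat e)$ for all sufficiently large $L$.

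*Proof.* (a) The conditions (8) define symmetric convex sets containing $\pm\hat e$. Condition (11) is jointly convex in $(e,c)$, is invariant under a joint sign change, and holds at $\pm(\hat e,1)$. This proves everything except the last inclusion.

Let $e\in\mathcal S_k^L(\hat e)$ and $i=L+j$. If $A_K^i=0$, then (8) is trivial. Otherwise put $\hat m=A_K^i\hat e$ and write $A_K^ie=c\hat m+d$. By (11),
$$\|d\|\le\|A_K^j\|\,\kappa(1-|c|)\beta_L(\hat e)\le\kappa(1-|c|)\|\hat m\|.$$
Thus $A_K^ie$ is a convex combination of $\pm\hat m$ and a vector of norm at most $\kappa\|\hat m\|$. By (10) and convexity, (8) holds.

(b) If $A_K$ is nilpotent, let $\mathcal N$ be the kernel of its last nonzero power. For $\hat e\notin\mathcal N$, we then have $A_K^i\hat e\neq0$ whenever $A_K^i\ne0$, and $\beta_L(\hat e)>0$ unless $A_K^L=0$.

Otherwise, let $\rho>0$ be the spectral radius. Among the Jordan blocks with an eigenvalue $\mu$ of modulus $\rho$, choose one of maximal size $b$. Then $\|A_K^j\|\le C_1(1+j)^{b-1}\rho^j$ for some $C_1$. Let $\xi_1,\dots,\xi_b$ be the complex coordinate functionals of this block, and set $\mathcal N:=\{e\in\mathbb R^n\mid\xi_b(e)=0\}$. We have
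$$\xi_b(A_K^i\hat e)=\mu^i\xi_b(\hat e),\qquad \xi_1(A_K^i\hat e)=\sum_{l=0}^{b-1}\binom il\mu^{i-l}\xi_{1+l}(\hat e).$$
For $\hat e\notin\mathcal N$, the first expression never vanishes, and the term $l=b-1$ dominates the second as $i\to\infty$. Hence $\|A_K^i\hat e\|\ge C_2(1+i)^{b-1}\rho^i$ for all $i$, with some $C_2=C_2(\hat e)>0$. Consequently,
$$\beta_L(\hat e)\ge (C_2/C_1)\rho^L>0. \tag{12}$$

In both cases, (11) holds with $c=0$ for all sufficiently small $e$. The same is true of (8) for $1\le i<L$ by (10), and for $i=0$ because the origin is interior to $\mathcal R_k$.

(c) Here $b=1$ and $\xi:=\xi_1$ can be taken real. The subspace $\mathcal N$ is invariant, and the restriction of $A_K^i$ to it has norm $o(\rho^i)$. Let $e\in\mathcal S_k^\star(\hat e)$ and $c_0:=\xi(e)/\xi(\hat e)$.

We first show that $|c_0|\le1$. Otherwise, $\gamma:=1/|c_0|<1$ and $A_K^i\hat e=c_0^{-1}A_K^ie+d_i$ with $\|d_i\|=o(\|A_K^ie\|)$. For large $i$ and $\psi=\psi_{k+i,i}$, convexity, evenness and (9) give
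$$\psi(A_K^i\hat e)\le\gamma\,\psi(A_K^ie)+(1-\gamma)\,\psi\Big(\frac{d_i}{1-\gamma}\Big)<\psi(A_K^ie).$$
This contradicts (8).

Next, (8) with $i=1$ and (9) give $\|A_Ke\|\le\|A_K\hat e\|/\kappa$. Thus $A_K(e-c_0\hat e)$ lies in a bounded subset of $\mathcal N$ that does not depend on $e$. For the point $\theta e$ and $c=\theta c_0$, the left-hand side of (11) is therefore $o(\rho^L)$, uniformly in $e$. By (12), the right-hand side is at least $\kappa(1-\theta)(C_2/C_1)\rho^L$. Hence (11) holds for large $L$. Finally, $\theta e$ satisfies (8) by symmetry and convexity. ∎

Parts (a) and (b) remain valid if $\beta_L$ is replaced by a nonnegative lower bound that is positive for those $\hat e\notin\mathcal N$ with $\beta_L(\hat e)>0$. If $A_K=T\Lambda T^{-1}\neq0$ with $\Lambda$ diagonal, one such bound is
$$\rho^L|\xi_1(\hat e)|\big/\big(\|\xi_1\|\,\|T\|\,\|T^{-1}\|\big).$$

The constant $\kappa$ from Lemma 1 can be very small. For ellipsoids, we can describe the sets $\mathcal L_{t,i}$ more precisely.

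**Proposition 5.** Let $w$ be Gaussian, let $t\ge i\ge1$, and let $\mathcal R_t=\{e\mid\|Ce\|\le1\}$, where $C\in\mathbb R^{n_{\mathrm y}\times n}$ has full row rank. Write $C\Sigma_iC^\top=U\,\mathrm{diag}(s_j)\,U^\top$ with $U$ orthogonal and $s_1\ge\dots\ge s_{n_{\mathrm y}}>0$. Define
$$y_j(m):=\frac{(U^\top Cm)_j^2}{s_j},\qquad d_j:=y_j(m)-y_j(\hat m),\qquad\omega_j:=\Big(1+\frac1{s_j}-\frac1{s_1}\Big)^{-1},$$
$$\mathcal E_{t,i}(\hat m):=\Big\{m\ \Big|\ \sum_j\max\{d_j,\omega_jd_j\}\le0\Big\}. \tag{13}$$
Then, with $\omega:=\omega_{n_{\mathrm y}}$,
$$\omega\,\mathcal L_{t,i}(\hat m)\ \subseteq\ \Big\{m\ \Big|\ \sum_jy_j(m)\le\omega\sum_jy_j(\hat m)\Big\}\ \subseteq\ \mathcal E_{t,i}(\hat m)\ \subseteq\ \mathcal L_{t,i}(\hat m). \tag{14}$$

The proof is given in Appendix B. The set (13) is symmetric, convex and second-order cone representable. It contains the box $\{m\mid y_j(m)\le y_j(\hat m)\ \forall j\}$, and hence $\pm\hat m$. The admissibility of this box also follows from [18]. Mathew and Nordström [17] study orderings of noncentral quadratic forms that hold for all radii. Proposition 5 instead uses the given radius, which permits a trade between any two directions.

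Now consider the ellipsoids of [1], $\mathcal R_t=\{e\mid e^\top\Sigma_t^{-1}e\le\tilde p\}$ for $t\geq1$ and $\mathcal R_0=\{0\}$, or their stationary version with $\Sigma_\infty$. Since $\nu_iI\preceq\Sigma_i\preceq\Sigma_t\preceq I$, all $s_j$ lie in $[\nu_i/\tilde p,\,1/\tilde p]$. Therefore
$$\omega\ge\bar\omega_i:=\Big(1+\tilde p\,\frac{\|A_K^i\|^2}{1-\|A_K^i\|^2}\Big)^{-1}, \tag{15}$$
and $\bar\omega_i$ increases to one at a geometric rate. Replacing $\mathcal L$ by $\mathcal E$ in (8) for all $i\ge1$ thus gives a set between $\bar\omega_1\mathcal S_k^\star(\hat e)$ and $\mathcal S_k^\star(\hat e)$.

*Cone program.* For these ellipsoids, $\sum_jy_j(m)=m^\top\Sigma_i^{-1}m$. By (14), the set $\mathcal E_{t,i}(\hat m)$ contains the centered ball of radius $\sqrt{\nu_i\bar\omega_i}\,\|\hat m\|$. Hence the proofs of Proposition 4(a) and (b) still apply if $\mathcal S^L$ is defined with $\mathcal E$ for $1\le i<L$ and with $\kappa=\sqrt{\nu_L\bar\omega_L}$ in (11). Problem (4) is then a finite second-order cone program.

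*Quadratic program.* Under Assumption 2, for $k\geq1$ and $\hat e\notin\mathcal N$, scale the vectors of any basis to obtain a basis $f_1,\dots,f_n\in\mathcal S_k^L(\hat e)$. Suitable scalings follow from $\mathcal R_k$, (11), and (10) or (13). Then use
$$\mathcal S_k(\hat e)=\Big\{c_0\hat e+\sum_{l=1}^nc_lf_l\ \Big|\ \sum_{l=0}^n|c_l|\le1\Big\}, \tag{16}$$
with $f_l=0$ in the remaining cases. By Propositions 2 and 4, this constraint is nested and contains the segment of [1]. It is $n$-dimensional for $k\ge1$ and $\hat e\notin\mathcal N$, and it makes (4) a single QP.

### D. Tightened constraints and chance constraint satisfaction

The level $p$ has not been used so far. It enters by requiring that the sets $\mathcal R_k$ be PRS.

**Assumption 3.** $\mathrm{Prob}[\varepsilon(k)\in\mathcal R_k]\ge p$ for all $k\in\mathbb I_{\ge0}$.

**Proposition 6.** Let Assumptions 1 and 3 hold, let $\mathcal S\subseteq\mathcal S^\star$ be an initial state constraint, and let (4) be feasible at $k=0$. Then, for every $W\in\mathcal W$,
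$$\mathrm{Prob}[(x(k),u(k))\in\mathcal Z\ \forall k\in W]\ge\mathrm{Prob}[\varepsilon(k)\in\mathcal R_k\ \forall k\in W]. \tag{17}$$
If $\mathcal W$ contains all singletons, then (2) holds. If $w$ is Gaussian and the $\mathcal R_k$ are closed, symmetric and convex, then the right-hand side of (17) is at least $p^{|W|}$.

*Proof.* The closed loop is well defined by Proposition 1. We have $(x(k),u(k))=(z^\star_{0|k},v^\star_{0|k})+(e(k),Ke(k))$, so $e(k)\in\mathcal R_k$ implies $(x(k),u(k))\in\mathcal Z$ by (3). Proposition 2(a) gives (17), and Assumption 3 gives (2).

The Gaussian correlation inequality [19] states that a centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Applying it to the stacked disturbances proves the last claim. ∎

### E. Performance analysis

Following [1], [5], we minimize the expected cost given $x(k)$. Up to a constant, it equals
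$$\mathcal J_N=\sum_{i=0}^{N-1}\ell(\bar x_{i|k},\bar u_{i|k})+V_{\mathrm f}(\bar x_{N|k}),$$
where $\bar x_{i|k}=z_{i|k}+A_K^i(x(k)-z_{0|k})$ and $\bar u_{i|k}=v_{i|k}+KA_K^i(x(k)-z_{0|k})$.

**Assumption 4.** Assumption 1 holds with $K_{\mathrm f}=K$, and $V_{\mathrm f}(x)=x^\top P_{\mathrm f}x+p_{\mathrm f}^\top x$ satisfies $V_{\mathrm f}(x)=\ell(x,Kx)+V_{\mathrm f}(A_Kx)$ for all $x$.

**Proposition 7.** Let Assumption 4 hold, let $\ell$ be bounded below, and let (4) be feasible at $k=0$. For any initial state constraint,
$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[\ell(x(k),u(k))]\le\mathrm{tr}(P_{\mathrm f}\Sigma_{\mathrm w}).$$

This is the bound of [1, Prop. 5]. Its proof carries over and is recalled in Appendix C.

## IV. Discussion and comparison

We relate the results to existing schemes, solve an example exactly, and describe the limits of the maximality statement.

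#### 1) Comparison to interpolating SMPC

Under Assumption 2, for the same $x(k)$ and $z^\star_{1|k-1}$, every feasible point of [1] is feasible with (16). The optimal value is therefore no larger.

Two cases with the ellipsoids of [1] are especially simple. If $A_K$ is a nonzero multiple of an orthogonal matrix in the coordinates with $\Sigma_\infty=I$, then $\omega=1$, and $\mathcal S_k^\star(\hat e)$ is exactly the ball $\{e\mid\|e\|\le\|\hat e\|\}$. If $A_K$ is symmetric in these coordinates, then all $\Sigma_i$ are diagonal in its eigenbasis, and the box $|e|\le|\hat e|$ in this basis is admissible. Each mode then has its own interpolation variable.

The additional dimensions come from using the given PRS. Suppose that $w$ has a positive density and that a constraint is nested for all symmetric convex sets at once, as in [1, Prop. 3]. Apply Proposition 2(b) to the slabs $\{|h^\top e|\le1\}$, $h\in\mathbb Q^n$, with $W=\{k\}$. For almost every $\hat e$, each admissible $e$ lies in every such slab that contains $\hat e$. By separation, $e\in[-1,1]\hat e$.

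#### 2) Comparison to indirect feedback and reconditioning SMPC

Indirect feedback [5] is always included, since $\hat e\in\mathcal S^\star_k(\hat e)$. For Gaussian disturbances and half-spaces $\mathcal R_t=\{h^\top e\le r_t\}$, condition (8) reads $h^\top A_K^ie\le h^\top A_K^i\hat e$ for $i\ge1$. A favorable error can therefore not be discarded. This explains the violations observed with non-symmetric PRS in [1, App. B].

Reconditioning [11], [12] compares the old and new policies on the original constraints. The tractable scheme in [12] treats half-space constraints and also optimizes the feedback. Here only the errors are compared, so the tightened constraints remain fixed offline. We do not claim that either feasible set contains the other.

#### 3) Example

We take $n$ copies of the example in [1, App. B], for which the closed loop can be computed by hand:
$$x(k+1)=ax(k)+u(k)+w(k),\qquad a=0.75,\quad x_0=0,\quad K=0,$$
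with standard Gaussian $w$ and $\ell(x,u)=\frac1n\mathbf 1^\top u$. The stationary variance of each component is $\sigma^2=16/7$. We impose $\mathrm{Prob}[x_j\ge-2]\ge p$ for each $j$ and use the PRS $\{|e_j|\le2\}$. Here $p=2\Phi(2/\sigma)-1\approx0.814$, where $\Phi$ is the standard normal distribution function. The tightened constraint and the terminal set are $z\ge0$, and $V_{\mathrm f}=0$. Then
$$n\mathcal J_N=\mathbf 1^\top\Big(z_{N|k}+(1-a)\sum_{i=1}^{N-1}z_{i|k}-az_{0|k}\Big).$$
Hence $z^\star_{i|k}=0$ for $i\ge1$, so that $\hat e(k)=x(k)$ and $u(k)=-az^\star_{0|k}$. Let $\bar m:=\sigma\sqrt{2/\pi}$.

*Proposed constraint.* Proposition 5 with $n_{\mathrm y}=1$ gives $\mathcal S_k^\star(\hat e)=\{e\mid |e|\le|\hat e|\}$. Thus $z^\star_{0|k}=x(k)+|x(k)|$ and $x(k+1)=-a|x(k)|+w(k)$. By induction and the symmetry of $w$, $|x_j(k)|$ has the distribution of $|\varepsilon_j(k)|$. It follows that $\mathbb E[|x_j(k)|]\to\bar m$ and $\mathbb E[x_j(k)]\to-a\bar m$, and therefore $\mathbb E[\ell]\to-a(1-a)\bar m$.

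*Interpolation.* The initial state is $\lambda x(k)$ with $\lambda\in[0,1]$. Its optimal value is $x(k)$ if $x(k)\ge0$, and zero otherwise. Hence $x(k+1)\le ax(k)+w(k)$, and $x(k)\le\varepsilon(k)$ by induction. Since the components of $\varepsilon(k)$ are independent,
$$\mathbb E[\ell]\ge-a\,\mathbb E\big[\varepsilon_1(k)1_{\{\varepsilon(k)\ge0\}}\big]\ge-a\bar m\,2^{-n}.$$

| Method | Asymptotic expected stage cost |
|---|---|
| Indirect feedback [5], symmetric PRS | $0$ |
| Interpolation [1] | $\ge-0.91\cdot2^{-n}$ |
| Indirect feedback [5], half-space PRS | $(1-a)(\sigma\Phi^{-1}(p)-2)\approx-0.162$ |
| Proposed, symmetric PRS | $-a(1-a)\bar m\approx-0.226$ |

All four schemes satisfy the chance constraints. A single interpolation variable helps here only when all components are favorable at once. The proposed constraint has no such restriction, and it also outperforms indirect feedback with the smaller half-space tightening.

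#### 4) A comment on the scope of the results

Proposition 2(b) concerns guarantees that hold for every selection, and hence for any cost function. A particular controller may violate (7) and still satisfy (2), for instance when the tightened constraints are inactive. The statement also does not cover constraints with memory, or schemes that change the tube or the feedback online.

Boundedness cannot simply be dropped from Proposition 4(b). Let $n=2$, let $A_K$ be a nonzero multiple of a rotation by an irrational multiple of $\pi$, and let all $\mathcal R_t$ be slabs with normal $h$. Then (8) requires $|h^\top A_K^ie|\le|h^\top A_K^i\hat e|$ for all $i\ge1$. The directions of $h^\top A_K^i$ are dense, so $\mathcal S_k^\star(\hat e)=[-1,1]\hat e$.

Finally, the factor (15) can be small when $\tilde p$ is large or $\|A_K^i\|$ is close to one. A strictly lower closed-loop cost than that of [1] is proved only in the example, for $n\ge3$.

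## V. Conclusion

We have characterized, up to null sets, the memoryless initial state constraints that preserve nestedness for i.i.d. disturbances with a positive density. For Gaussian disturbances and uniformly bounded symmetric convex PRS, the largest such constraint is convex and full-dimensional for almost every inherited error. In this setting, the segment of [1] can be replaced by a full-dimensional polytope while keeping one QP, the same tightening, and the same closed-loop guarantees.

## Appendix

### A. Proof – Lemma 1

The function $\psi_{t,i}$ is finite because $\mathcal R_t$ has nonempty interior. It is even by symmetry and convex by (F2).

Let all $\mathcal R_t$ lie in the centered ball of radius $a_0$, and put $a:=a_0/\sqrt{\nu_1}$. Fix $m\neq0$ and define
$$g:=\Sigma_i^{-1/2}\varepsilon(i),\qquad \tilde{\mathcal R}:=\Sigma_i^{-1/2}\mathcal R_t,\qquad \tilde m:=\Sigma_i^{-1/2}m,\qquad s:=\|\tilde m\|.$$
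Then $g$ is standard Gaussian, $\tilde{\mathcal R}$ lies in the ball of radius $a$, and $\|m\|\le s\le\|m\|/\sqrt{\nu_1}$.

Let $\tau:=\tilde m^\top g/s$ and $\chi(\tau):=\mathrm{Prob}[g\in\tilde{\mathcal R}\mid\tau]$. The function $\chi$ is even and, by (F2), log-concave. It is thus non-increasing in $|\tau|$, and it vanishes for $|\tau|>a$. The classical formula for a shifted Gaussian density gives
$$e^{-\psi_{t,i}(m)}=e^{-s^2/2}\,\frac{\mathbb E[\cosh(s\tau)\chi(\tau)]}{\mathbb E[\chi(\tau)]}.$$
The fraction is at least one. By (F3), applied to $|\tau|$ conditioned on $|\tau|\le a$, it is at most $\mathbb E[\cosh(s\tau)\mid|\tau|\le a]$. Hence
$$\varphi_a(s)\le\psi_{t,i}(m)\le\frac{s^2}2,\qquad\varphi_a(s):=-\log\frac{\mathrm{Prob}[|\tau+s|\le a]}{\mathrm{Prob}[|\tau|\le a]}.$$

The function $2\varphi_a(s)/s^2$ is continuous and positive for $s>0$. It tends to $2a\Phi'(a)/(2\Phi(a)-1)>0$ as $s\to0$, and to $1$ as $s\to\infty$. Therefore
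$$\kappa^2:=\nu_1\inf_{s>0}\frac{2\varphi_a(s)}{s^2}\in(0,1],$$
and (9) holds with this constant. Implication (10) follows from (9), since $\mathcal L_{t,i}(\hat m)=\{m\mid\psi_{t,i}(m)\le\psi_{t,i}(\hat m)\}$. ∎

### B. Proof – Proposition 5

For independent standard Gaussian variables $g_j$ and $y\ge0$, put
$$Y:=\sum_js_j(g_j+\sqrt{y_j})^2,\qquad F(y):=\mathrm{Prob}[Y\le1].$$
Then $\mathrm{Prob}[m+\varepsilon(i)\in\mathcal R_t]=F(y(m))$. We compute the partial derivatives of $F$, bound their ratios uniformly in $y$, and integrate.

**Part I:** The variable $(g_j+\sqrt{y_j})^2$ is a mixture of $\chi^2_{1+2l}$ distributions, where $l$ is Poisson with mean $y_j/2$. Differentiating the Poisson weights gives, with an independent $\chi_2^2$ variable $X$,
$$\frac{\partial F}{\partial y_j}=\frac12\big(\mathrm{Prob}[Y+s_jX\le1]-\mathrm{Prob}[Y\le1]\big)=-\frac12G_j(y),$$
$$G_j(y):=\mathbb E\big[e^{-(1-Y)/(2s_j)}\,1_{\{Y\le1\}}\big]>0 .$$

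**Part II:** We claim that
$$\omega_jG_1(y)\le G_j(y)\le G_1(y)\qquad\text{for all }y\ge0. \tag{18}$$
The upper bound follows from $s_j\le s_1$.

For the lower bound, condition on $g_l$, $l\ge2$, and set $H:=1-\sum_{l\ge2}s_l(g_l+\sqrt{y_l})^2\le1$. Only $H>0$ contributes. The variable $\tau:=\sqrt{s_1}\,|g_1+\sqrt{y_1}|$ has a density on $[0,\infty)$ proportional to $e^{-\tau^2/(2s_1)}\cosh(\gamma\tau)$, where $\gamma=\sqrt{y_1/s_1}$. Moreover, $1-Y=H-\tau^2$. With $\delta_j:=1/s_j-1/s_1\ge0$, the conditional expectation defining $G_j$ equals, up to a positive factor independent of $j$,
$$I_j:=\int_0^{\sqrt H}e^{-\delta_j(H-\tau^2)/2}\cosh(\gamma\tau)\,d\tau .$$
Both factors in the integrand are non-decreasing in $\tau$. By (F3) for the uniform distribution on $[0,\sqrt H]$,
$$\frac{I_j}{I_1}\ge\int_0^1e^{-\delta_jH(1-\zeta^2)/2}\,d\zeta\ge\int_0^1e^{-\delta_j(1-\zeta)}\,d\zeta\ge\frac1{1+\delta_j}=\omega_j .$$
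The second step uses $H\le1$ and $1-\zeta^2\le2(1-\zeta)$. The third uses $e^{-\delta_j}\le1/(1+\delta_j)$. Averaging over $g_l$, $l\ge2$, proves (18).

**Part III:** Integrate along the segment from $y(\hat m)$ to $y(m)$, and let $\bar G>0$ be the average of $G_1$ on it. By (18),
$$\bar G\sum_j\min\{d_j,\omega_jd_j\}\ \le\ 2\big(F(y(\hat m))-F(y(m))\big)\ \le\ \bar G\sum_j\max\{d_j,\omega_jd_j\}. \tag{19}$$
The right inequality gives the last inclusion in (14). Since $\omega\le\omega_j\le1$,
$$\max\{d_j,\omega_jd_j\}\le y_j(m)-\omega y_j(\hat m),\qquad\min\{d_j,\omega_jd_j\}\ge\omega y_j(m)-y_j(\hat m).$$
The first of these bounds gives the middle inclusion. If $m\in\mathcal L_{t,i}(\hat m)$, the second bound and (19) give $\omega\sum_jy_j(m)\le\sum_jy_j(\hat m)$. As $y_j(\omega m)=\omega^2y_j(m)$, the first inclusion follows. ∎

### C. Proof – Proposition 7

We follow [5, Thm. 3] and [1, App. A]. Extend the optimal means by $\bar u^\star_{N|k}:=K\bar x^\star_{N|k}$ and $\bar x^\star_{N+1|k}:=A_K\bar x^\star_{N|k}$. The candidate from Proposition 1 has the means
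$$\bar x^\star_{i+1|k}+A_K^iw(k),\qquad\bar u^\star_{i+1|k}+KA_K^iw(k).$$
In its cost, the terms linear in $w(k)$ have zero conditional mean. The quadratic terms sum to $w(k)^\top P_{\mathrm f}w(k)$, because $P_{\mathrm f}=Q+K^\top RK+A_K^\top P_{\mathrm f}A_K$. By Assumption 4, the optimal values $\mathcal J^\star(k)$ therefore satisfy
$$\mathbb E[\mathcal J^\star(k+1)\mid w(0),\dots,w(k-1)]\le\mathcal J^\star(k)-\ell(x(k),u(k))+\mathrm{tr}(P_{\mathrm f}\Sigma_{\mathrm w}). \tag{20}$$

It remains to bound $\mathcal J^\star$ from below. We have $P_{\mathrm f}\succeq0$ and $V_{\mathrm f}(x)=\sum_{i\ge0}\ell(A_K^ix,KA_K^ix)$. On $\ker P_{\mathrm f}$, each summand is linear in $x$ and bounded below, and hence zero. Thus $p_{\mathrm f}$ is orthogonal to $\ker P_{\mathrm f}$, so $V_{\mathrm f}$ and $\mathcal J^\star$ are bounded below. Taking expectations in (20), summing over $k<T$ and dividing by $T$ proves the claim. ∎
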